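# Exponential-in-Depth Lower Bounds for Average Strategy Sampling with Stochastically Weighted Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Strategy Sampling (AS) is a Monte Carlo variant of Counterfactual Regret Minimization that saves time by skipping rarely played actions. Its regret bound contains a factor $1/\delta$, where $\delta$ is the least probability of sampling a sequence of the player's actions. We determine how far this factor can be improved for the published algorithm, which estimates the average strategy by importance weighting. Fix any parameters with exploration rate $\epsilon<1$, and any accuracy $\eta\le 1/3$. We construct two-player zero-sum games of depth $D+1$ and size polynomial in $D$ and $\log(1/\eta)$. With probability $1-O(1/D)$, average regret and exploitability in these games exceed $\eta$ throughout the first $\epsilon^{-D}\eta^{-2}$ iterations. For regret, this is tight up to a factor polynomial in the game size: $1/\delta$ can be replaced by $1/\sqrt\delta$, and by no smaller power. At constant accuracy, an exponential lower bound holds for a broad class of sampling rules that use the same estimate.

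## 1 Introduction

Counterfactual Regret Minimization (CFR) [12] approximates equilibria of zero-sum extensive-form games through repeated traversals of the game tree. Monte Carlo CFR (MCCFR) [9] makes each traversal cheaper by sampling. External Sampling (ES) samples the moves of chance and of the opponent, but follows every action of the player being updated. Average Strategy Sampling (AS), due to Gibson, Burch, Lanctot, and Szafron [6], also skips some of these actions. It outperformed ES in their experiments. Its guarantee, however, contains a factor $1/\delta$ that may be exponential in the depth of the game.

Later work has refined such guarantees. Gibson et al. [7] relate regret to the variance of the sampled values. Farina et al. [3] improve the dependence on the failure probability. Fiegel et al. [4] obtain square-root dependence on inverse sampling probabilities for a fixed sampling policy, and suggest sampling from the average policy as a practical alternative. The information-theoretic lower bounds for learning from trajectories [2, 11] are polynomial in the game size, so they cannot tell us whether AS is ever exponentially slow. We know of no published superpolynomial lower bound for AS.

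Our main contribution is such a bound for Algorithm 1 of [6], in self-play from its standard initialization. It holds for every fixed parameter setting with $\epsilon<1$, including the recommended one. Firstly, we give polynomial-size games in which the algorithm stays far from equilibrium for a number of iterations exponential in the depth. ES reaches low regret in the same games in polynomial time. Secondly, we find the worst-case dependence of the regret on depth and accuracy, up to factors polynomial in the game size.

The cause is a coupling between the players. Each player's sampler reads a table that is written during the *other* player's traversals, and our games use this coupling to distort the table.

## 2 Background

We consider finite two-player zero-sum games with perfect recall and utilities in $[-1,1]$. The **size** of a game is its number of histories. Its **depth** is the largest number of moves by one player in a single play.

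Player $i$ has information sets $I\in\mathcal I_i$, each with at most $|A_i|$ actions. Let $\mathcal B_i$ partition $\mathcal I_i$ by player $i$'s preceding action sequence, and let $M_i=\sum_{B\in\mathcal B_i}\sqrt{|B|}$. The **exploitability** of a profile $\sigma$ is
$$e(\sigma)=\tfrac12\Big(\max_{\sigma_1'}u_1(\sigma_1',\sigma_2)+\max_{\sigma_2'}u_2(\sigma_1,\sigma_2')\Big).$$

**The algorithm.** Algorithm 1 of [6] stores regrets $r(I,a)$ and a cumulative profile $s(I,a)$, both initially zero. Write $s(I)=\sum_a s(I,a)$. The current strategy $\sigma(I,\cdot)$ is proportional to the positive part of $r(I,\cdot)$, and is uniform if that part is zero.

An iteration is a **walk** for player 1 followed by a walk for player 2, with the tables updated in place. A walk for player $i$ starts at the root with $q=1$ and proceeds recursively.

- At a terminal history $z$, it returns $u_i(z)/q$.
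- At a chance node, it follows one action drawn from chance's distribution.
- At an opponent's set $I$, it adds $\sigma(I,a)/q$ to $s(I,a)$ for every $a$. It then follows one action drawn from $\sigma(I,\cdot)$.
- At player $i$'s set $I$, it follows each action $a$ independently with probability $\rho(I,a)$, replacing $q$ by $q\rho(I,a)$. Let $\tilde v(a)$ be the value returned, or $0$ if $a$ is skipped, and let $\tilde v=\sum_a\sigma(I,a)\tilde v(a)$. The walk adds $\tilde v(a)-\tilde v$ to each $r(I,a)$ and returns $\tilde v$.

The update of $s$ is a form of stochastically weighted averaging [8]. ES uses $\rho\equiv1$. AS has parameters $\epsilon\in(0,1]$, $\tau\ge1$, and $\beta\ge0$, and uses
$$\rho(I,a)=\min\Big\{1,\ \max\Big\{\epsilon,\ \frac{\beta+\tau s(I,a)}{\beta+s(I)}\Big\}\Big\},\tag{1}$$
where $0/0=1$. The recommended values are $\epsilon=0.05$, $\tau=1000$, and $\beta=10^6$.

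The output $\bar\sigma^T$ normalizes $s$ after $T$ iterations, and is arbitrary where $s(I)=0$. If $\sigma^t$ is the profile at the start of player $i$'s $t$-th walk, that player's **regret** is
$$R_i^T=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\big).$$
The **counterfactual regret** $R_i^T(I,a)$ is the sum, over these walks, of the conditional expectations of the increments to $r(I,a)$.

**Theorem 1 (Zinkevich et al. [12]).** $R_i^T\le\sum_{I\in\mathcal I_i}\max_a R_i^T(I,a)^+$.

Let $\delta>0$ be a lower bound on $q$ in player $i$'s walks. For AS in a game of depth $D+1$, we may take $\delta=\epsilon^{D+1}$. In the next bound, $\Delta_i$ is the utility range and $M_i(\sigma_i^*)\le M_i$ is a version of $M_i$ weighted by a best response.

**Theorem 2 (Gibson et al. [6]).** *For AS, with probability at least $1-p$,*
$$\frac{R_i^T}{T}\le\Big(M_i(\sigma_i^*)+\sqrt{2|\mathcal I_i||\mathcal B_i|/p}\Big)\frac{\Delta_i\sqrt{|A_i|}}{\delta\sqrt T}.$$

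## 3 New Bounds for AS

Our first result needs only two properties of (1). Consider any rule that computes $\rho(I,a)$ from $a$ and the vector $s(I,\cdot)$. Call it **selective** if there are constants $0<\epsilon\le\kappa<1$ and an integer $k$ such that:

- **(S1)** $\rho(I,a)\ge\max\{\epsilon,\ s(I,a)/s(I)\}$, where $0/0=1$.
- **(S2)** $\rho(I,a)\le\kappa$ whenever $s(I)\ge k\max\{1,s(I,a)\}$.

Thus a selective rule samples each action at least as often as the stored average plays it, and sometimes skips actions that are rare enough. AS with $\epsilon<1$ is selective, with $\kappa=\epsilon$ and any $k\ge(\beta+\tau)/\epsilon$. Throughout, implied constants and the meaning of "large $D$" depend only on the rule.

**Theorem 3.** *Run the algorithm of Section 2 with a fixed selective rule. For every large $D$, there is a game of depth $D+1$ and size $D^{O(1)}$ in which, with probability $1-O(1/D)$,*
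$$\frac{R_1^T}{T}\ge1-\frac3D\quad\text{and}\quad e(\bar\sigma^T)\ge\frac12-\frac2D\qquad\text{for all }1\le T\le D^8\kappa^{-D}.$$

For AS, the exponential factor also multiplies the cost of every finer accuracy.

**Theorem 4.** *Run the algorithm of Section 2 with rule (1), for fixed $\epsilon\in(0,1)$, $\tau\ge1$, and $\beta\ge0$. For every large $D$ and every $\eta\in(0,1/3]$, there is a game of depth $D+1$ and size $(D+\log(1/\eta))^{O(1)}$ in which, with probability $1-O(1/D)$,*
$$\frac{R_1^T}{T}>\eta\quad\text{and}\quad e(\bar\sigma^T)>\eta\qquad\text{for all }1\le T\le\epsilon^{-D}\eta^{-2}.$$

The matching upper bound is a second-moment calculation in the manner of [7]. We include it to show that the lower bounds are sharp.

**Theorem 5.** *Suppose the probabilities $\rho$ are determined before each walk, and $q$ is always at least a constant $\delta>0$ in player $i$'s walks. For every $T$ and $p\in(0,1]$, with probability at least $1-p$,*
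$$\frac{R_i^T}{T}\le4M_i\sqrt{\frac{|A_i|}{p\,\delta\,T}}.$$

At depth $D+1$, AS therefore needs $\epsilon^{-D}\eta^{-2}$ iterations to reach average regret $\eta$ in the worst case, up to a factor polynomial in the size. In particular, no bound of the form $\mathrm{poly}(\text{size})\,\delta^{-c}T^{-1/2}$ with $c<1/2$ can replace Theorem 2. For ES we have $\delta=1$, so $D^{O(1)}$ node visits give any fixed average regret in the games of Theorem 3.

Complete proofs are in the supplementary material below.

## 4 The Hard Games

We start from a combination lock, the standard hard instance for undirected exploration [10]. Player 1 must choose *go* $D$ times to reach a valuable subgame. We want *go* to have a small share of the stored profile at all $D$ decisions after only polynomially many iterations.

Ordinary visit counts cannot achieve this. Each decision is visited no more often than its parent action is taken, so the frequencies along a path telescope. Zhang [11] uses this fact to prove upper bounds. The table $s$ differs from a visit count because one walk for player 2 can visit many histories in a single information set of player 1. We use such visits to inflate the mass on *stop*. While player 1 is still choosing *go*, player 2's own sampler hides those histories.

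### 4.1 The skeleton

Increasing $k$ preserves (S2), so assume $k\ge\epsilon^{-9}$. Define
$$m=\Big\lceil\frac{9\ln D}{\ln(1/\kappa)}\Big\rceil,\quad L=D^3k^m,\quad W=D^4L,\quad T_0=D^5W,\quad K=DLT_0.$$
All of these are $D^{O(1)}$. Given a horizon $T^*\ge T_0$, fix a positive $\theta\le\epsilon^D2^{-D}/(8kT^*)$. As in lower bounds for strategy iteration [5], we separate payoff scales geometrically.

For each $d\in\{1,\dots,D\}$ there are three components.

- **Level $d$** is an information set $I_d$ of player 1, with actions *go* and *stop*. Stopping ends the game.
- **Gate $d$** is a sequence of $m$ information sets of player 2, each with $k$ actions. One action, *go*, continues. The others end the game.
- **Fan $d$** is an information set of player 2 with $K$ actions, all of which continue.

At the root, chance selects one of the following branches. Play passes through the listed components in order and then ends. A player observes only which information set has been reached. Each branch has at most one **paying leaf**, and all other payoffs are zero.

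| Branch | Probability | Components | Paying leaf and payoff to player 1 |
|---|---|---|---|
| Main | the remainder | levels $1,\dots,D$ | stop at level $D$: $\theta^D$ |
| $\mathrm{Open}_d$, $d\le D$ | $1/D^{2}$ | gate $d$; levels $1,\dots,d$ | stop at level $d$: $-\theta^{D+1}$ |
| $\mathrm{Fan}_d$, $d\le D$ | $D^2/W$ | gate $d$; levels $1,\dots,d-1$; fan $d$; level $d$ | none |
| $\mathrm{Flip}_d$, $d<D$ | $1/(D^2W)$ | gate $d+1$; levels $1,\dots,d$ | stop at level $d$: $\theta^d$ |

We call this game the **skeleton**. It has perfect recall and size $D^{O(1)}$. For large $D$, it has depth $D$ and Main has probability at least $1-2/D$. Let $z^\star$ be the leaf of Main reached by always choosing *go*.

The dynamics unravel from the bottom. Once player 1 stops at level $d$, branch $\mathrm{Open}_d$ teaches player 2 to pass gate $d$. Player 2's walks then find fan $d$ and deposit a large mass on *stop* at $I_d$. Later, branch $\mathrm{Flip}_{d-1}$ teaches player 1 to stop one level earlier.

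**Lemma 1.** *Run the algorithm on the skeleton with a selective rule. With probability $1-O(1/D)$, uniformly in $T^*$, the following hold through iteration $T^*$.*

*(a) Both walks of iteration 1 take Main. From the end of the first walk onward, $r(I_D,\mathrm{go})<0<r(I_D,\mathrm{stop})$.*

*(b) After iteration $T_0$, $\rho(I_d,\mathrm{go})\le\kappa$ for every $d$.*

*(c) At most $N=\lceil T_0+DT^*\kappa^D\rceil$ of player 1's walks reach $z^\star$.*

### 4.2 Hiding a subgame

We now replace $z^\star$ by a subgame $E$ containing only chance nodes and new information sets of player 1, who moves at most once. Let $w>0$ be the optimal value of $E$. We require that uniform play in $E$ have value at most zero.

To analyze the enlarged game, run the algorithm on the skeleton. Whenever a walk for player 1 reaches $z^\star$, also perform a walk in $E$, using the current $q$ and fresh randomness. This side walk updates the regrets in $E$, but its value is not passed back. We keep $s=0$ in $E$, so it follows all of player 1's actions. Call $E$ **quiet** in this run if the first side walk returns zero and every partial sum of the returned values, through iteration $T^*$, is nonpositive.

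**Lemma 2.** *If (a) holds and $E$ is quiet, then the run on the enlarged game with the same random choices satisfies*
$$\min\{R_1^T/T,\ 2e(\bar\sigma^T)\}\ge(1-2/D)w-\theta\qquad\text{for all }1\le T\le T^*.$$

For Theorem 3, the subgame has so many information sets that none is visited twice. For Theorem 4, it contains coins with hidden biases, as in bandit lower bounds [1]. We use biases of many different sizes, so that at every time some of them are still unlearned.

## 5 Conclusion

For the published AS algorithm with fixed parameters and $\epsilon<1$, the factor $1/\delta$ can be improved to $1/\sqrt\delta$ and to no smaller power. Replacing (1) by another selective rule does not remove the exponential dependence on depth. A rule that also reads $q$ can remove it. For example, raising $\rho$ to at least $\delta_0/q$, for a constant $\delta_0\in(0,1]$, keeps $q\ge\delta_0$, and Theorem 5 then applies.

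Our construction relies on the stochastically weighted update of $s$. It does not apply to an implementation that keeps the exact cumulative profile. The games also use exponentially small payoffs, and their size is a polynomial of large degree. The results are thus limits on worst-case guarantees, and they are consistent with the experiments of [6].

# Supplementary Material

## A Proof of Lemma 1

We say that level $D$ **flips** in the first walk. A level $d<D$ flips when a walk for player 1 first reaches the paying leaf of $\mathrm{Flip}_d$.

A gate is **closed** as long as all its regrets have remained zero, so a closed gate has always played uniformly. Gate $d$ **opens** when a walk for player 2 first reaches the paying leaf of $\mathrm{Open}_d$.

### A.1 Player 1's strategy

**Claim 1.** *Suppose the first walk takes Main. From the end of that walk through iteration $T^*$:*

*(i) An unflipped level plays go with probability $1$ and samples go with probability $1$.*

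*(ii) A flipped level plays go with probability at most $1/(2k)$.*

*(iii) $r(I_D,\mathrm{go})<0<r(I_D,\mathrm{stop})$.*

*Proof.* A walk for player 1 visits each level at most once and has $q\ge\epsilon^D$. Put $U=2T^*\epsilon^{-D}$. Branches whose payoffs are at most $x$ in absolute value then contribute at most $Ux$ in total absolute value to any regret of player 1. Our choice of $\theta$ gives $U\theta\le2^{-D}/(4k)$.

The first walk follows every action, since $s=0$. For $d<D$, it sets
$$r(I_d,\mathrm{go})=-r(I_d,\mathrm{stop})=2^{-(D-d+1)}\theta^D\ge2^{-D}\theta^D.$$
While an unflipped level plays only *go*, its regret for *go* does not change. Its regret for *stop* can increase only in Open branches, by a total of at most $U\theta^{D+1}<2^{-D}\theta^D$. By induction, the level keeps playing only *go*. Every walk for player 2 comes after the first walk, so $s(I_d,\mathrm{stop})=0$. Now (S1) gives (i).

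Next let $d<D$ be flipped. Visits to $\mathrm{Flip}_d$ never decrease $r(I_d,\mathrm{stop})$ and never increase $r(I_d,\mathrm{go})$. The flip itself adds at least $\theta^d$ to the former. Every other branch containing $I_d$ has payoffs at most $\theta^{d+1}$ in absolute value, so these branches together contribute at most $\theta^d/(4k)$. Hence $r(I_d,\mathrm{stop})\ge\theta^d/2$ and $r(I_d,\mathrm{go})\le\theta^d/(4k)$. This proves (ii) for $d<D$.

At level $D$, the first walk gives *stop* regret $\theta^D/2$ and *go* regret $-\theta^D/2$. Later visits to Main move neither regret toward zero. The other branches contribute at most $U\theta^{D+1}<\theta^D/2$. This proves (iii), and hence (ii) for $d=D$. ∎

### A.2 Four unlikely events

Let $\ell=\lfloor\ln D/\ln(1/\epsilon)\rfloor$. Then
$$\epsilon^\ell\ge1/D,\qquad k^\ell\ge(\epsilon D)^9,\qquad D^3/L=k^{-m}\le\epsilon^m\le\kappa^m\le D^{-9}.$$
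An **accident** is any of the following events within the first $T_0$ iterations.

- **(X1)** One of the first two walks misses Main.
- **(X2)** A walk for player 1 passes through a closed gate in a Flip branch.
- **(X3)** A walk for player 2 passes through a closed gate in a Fan branch.
- **(X4)** Player 1's walks make more than $W/(4D^2)$ visits in total to information sets beyond the $\ell$-th in closed gates.

**Claim 2.** *The probability of an accident is $O(1/D)$.*

*Proof.* Event (X1) has probability at most $4/D$. Event (X2) has probability at most $T_0k^{-m}/(DW)\le D^{-5}$.

For (X3), the probability that player 2 draws a Fan branch in the first $L$ iterations is at most $LD^3/W=1/D$. While gate $d$ is closed, each walk for player 1 draws $\mathrm{Open}_d$ and passes the gate with probability $D^{-2}k^{-m}=D/L$. Such a walk adds $1$ to $s(I)$ at every set $I$ of the gate.

By a Chernoff bound, except with probability $De^{-\Omega(D)}$, every gate still closed after $L$ iterations has $s(I)\ge k$ at all its sets. A closed gate has $s(I,\mathrm{go})=s(I)/k$, so (S2) applies from then on. A walk for player 2 that enters the gate passes it with probability at most $\kappa^m$. The remaining iterations therefore contribute probability at most $T_0(D^3/W)\kappa^m\le1/D$.

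For (X4), each walk makes at most $\sum_{j>\ell}k^{-(j-1)}\le2k^{-\ell}$ such visits in expectation. Markov's inequality bounds the probability by $8D^7k^{-\ell}=O(D^{-2})$. ∎

### A.3 The chain reaction

Below, statements about level $d-1$ are omitted when $d=1$.

**Claim 3.** *During the first $T_0$ iterations, until an accident occurs, the following hold. Gate $d$ stays closed until it opens. It can open only after level $d$ flips, and level $d-1$ can flip only after it opens. From its opening until level $d-1$ flips, the gate plays only go.*

*Proof.* The regrets of gate $d$ change only when a walk for player 2 reaches the paying leaf of $\mathrm{Open}_d$ or $\mathrm{Flip}_{d-1}$. By Claim 1, this requires level $d$ or level $d-1$, respectively, to have flipped. Without (X2), level $d-1$ cannot flip while the gate is closed. So the first change is the opening, and the stated order follows.

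At the opening, *go* returns a positive value at every set of the gate, and every other action returns zero. Only *go* receives positive regret. Until level $d-1$ flips, player 2's walks through this gate see only nonnegative payoffs. The regret for *go* therefore stays fixed, and the other regrets do not increase. ∎

In particular, levels flip in the order $D,D-1,\dots,1$.

**Claim 4.** *With probability $1-O(1/D)$, there is no accident, and by iteration $T_0$ every level $d$ has flipped and satisfies $s(I_d)\ge\epsilon K/2$.*

*Proof.* We follow the run from the flip of level $d$. Each bound below is conditional on the past, and is valid until an accident occurs or an earlier step fails. We stop at the first such event and add the failure probabilities.

Except with probability $3/D^2$, player 1 does not draw $\mathrm{Flip}_{d-1}$ in the next $3W$ iterations. Until that branch is drawn, levels $1,\dots,d-1$ play only *go*. Divide these iterations into three windows of length $W$.

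*First window.* Until gate $d$ opens, each walk for player 2 opens it with probability at least $D^{-2}\epsilon^m/2\ge D/(2L)$. It opens by the end of this window except with probability $e^{-D/2}$.

*Second window.* Each walk for player 1 that draws $\mathrm{Open}_d$ now adds $1$ to $s(I,\mathrm{go})$ throughout the gate. Except with probability $e^{-\Omega(D)}$, there are at least $W/(2D^2)$ such walks.

Let $n_j$ count player 1's visits to the gate's $j$-th set while it was closed. These visits had $q=1$, so the other actions at that set have total mass at most $n_j$. Without (X4), we have $\sum_{j>\ell}n_j\le W/(4D^2)$. By (S1), a walk for player 2 that enters the gate now passes it with probability at least
$$\epsilon^\ell\prod_{j>\ell}\Big(1-\frac{2D^2n_j}{W}\Big)\ge\frac1{2D}.$$

*Third window.* Each walk for player 2 reaches fan $d$ with probability at least $D/(2W)$. It then follows at least $\epsilon K/2$ fan actions with probability at least $1/2$. Each action followed adds at least $1$ to $s(I_d)$. So $s(I_d)\ge\epsilon K/2$ by the end of this window, except with probability $e^{-D/4}$.

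*The next flip.* Until level $d-1$ flips, each subsequent walk for player 1 flips it with probability at least $\epsilon/(D^2W)$. Indeed, a walk that draws $\mathrm{Flip}_{d-1}$ passes the gate and the earlier levels with certainty, and then samples *stop* with probability at least $\epsilon$. The flip occurs within $D^3W$ further iterations except with probability $e^{-\epsilon D}$.

All $D$ phases finish by iteration $1+D(D^3+3)W\le T_0$. Summing the failure probabilities and applying Claim 2 completes the proof. ∎

### A.4 Completing the proof

Assume the event of Claim 4. Part (a) follows from Claim 1 and the absence of (X1).

For (b), fix $d$. Before level $d$ flips, gate $d$ is closed, so without (X3) no walk for player 2 reaches fan $d$. Each such walk therefore visits at most one history of $I_d$, and does so with $1/q\le\epsilon^{-m}\le L$. Hence $s(I_d,\mathrm{go})\le LT_0$ at the flip. By Claim 1(ii), at all later times through iteration $T^*$,
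$$s(I_d,\mathrm{go})\le LT_0+\frac{s(I_d)}{2k}.$$
After iteration $T_0$, we have $s(I_d)\ge\epsilon K/2\ge2kLT_0$ for large $D$. Thus $s(I_d)\ge k\max\{1,s(I_d,\mathrm{go})\}$, and (S2) gives (b).

For (c), count the walks for player 1 that begin with $\rho(I_d,\mathrm{go})\le\kappa$ for all $d$ and reach $z^\star$. This count has mean at most $T^*\kappa^D$, so it exceeds $DT^*\kappa^D$ with probability at most $1/D$. Under (b), at most $T_0$ other walks for player 1 reach $z^\star$. ∎

## B Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** We show by induction over walks that the two runs have identical tables, with one exception. In the enlarged game, $r(I_D,\mathrm{go})$ is shifted by the sum of the values returned from $E$.

This holds after the first walk, in which $E$ returns zero. Afterward the shift is nonpositive, so by (a), level $D$ plays only *stop* in both runs. Player 2's walks therefore never enter $E$, and $s$ stays zero there. In player 1's walks, the value from $E$ has coefficient $\sigma(I_D,\mathrm{go})=0$ in $\tilde v$. Outside $E$, it affects only $r(I_D,\mathrm{go})$. This completes the induction.

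Player 2's first walk visits $I_D$, so $\bar\sigma_1^T$ plays only *stop* there for all $1\le T\le T^*$. The same is true of every current strategy of player 1 except the first, which is uniform. Each of these strategies earns at most $\theta$ against any opponent. Always choosing *go* and then playing optimally in $E$ earns at least $(1-2/D)w$ against any opponent. Both bounds follow. ∎

**Proof of Theorem 3.** Take $T^*=D^8\kappa^{-D}$, so that $N=D^{O(1)}$. In $E$, chance draws one of $DN^2$ labels uniformly and shows it to player 1. Player 1 then chooses between payoffs $+1$ and $-1$. Thus $w=1$, and uniform play has value zero.

With probability at least $1-1/D$, no label repeats in the first $N$ visits. Every such visit finds zero regrets, plays uniformly, and returns zero. By Lemma 1, with probability $1-O(1/D)$, part (a) holds and $E$ is quiet. Apply Lemma 2 with $\theta\le1/D$. ∎

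## C Proof of Theorem 4

For AS we have $\kappa=\epsilon$. If $\eta\ge D^{-4}$, the result follows from Theorem 3. Assume $\eta<D^{-4}$ and take $T^*=\epsilon^{-D}\eta^{-2}$, so that $N=\lceil T_0+D\eta^{-2}\rceil$. Define
$$J=\lceil\log_2N\rceil,\quad\Lambda=DJ,\quad n_0=T_0\Lambda^5,\quad C=Dn_0^2,\quad\mu=8D\eta,\quad\omega_n=\max\{1,\sqrt{n/C}\}.$$

For large $D$, uniformly in $\eta$,
$$\mu\le\frac1{64\Lambda^2\omega_N},\qquad16\Lambda\omega_N\le2^J,\qquad NC=e^{O(J)}.\tag{2}$$
To check the first inequality, note that $D<\eta^{-1/4}$ and $J=O(\log(1/\eta))$. Hence $\mu\Lambda^2\le8J^2\eta^{1/4}\to0$. Also $\eta^2N\le2T_0$, so $\mu\Lambda^2\sqrt{N/C}\le12D/\Lambda^3\to0$. The other two statements follow from $N\ge T_0\ge D^{12}$ and $\omega_N\le\sqrt N$.

**The subgame.** Let $g_j=2^{-j}$ for $1\le j\le J$, and let $\bar g=\frac1J\sum_jg_j$. Fix signs $x_{jc}\in\{\pm1\}$ for $1\le j\le J$ and $1\le c\le C$.

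With probability $1-1/D$, the subgame ends at once with payoff zero. Otherwise a **trial** takes place. Chance draws a uniform pair $(j,c)$, which player 1 sees, and a hidden coin $\xi\in\{\pm1\}$ with mean $g_jx_{jc}$. Player 1 guesses $a\in\{\pm1\}$ and receives
$$(a\xi-\bar g+\mu)/2.$$
By (2), $\mu<1/(2J)\le\bar g$. So the payoffs lie in $[-1,1]$, and uniform play has negative value. Guessing $x_{jc}$ is optimal and gives $w=\mu/(2D)=4\eta$. The subgame has size $O(JC)$, which is polynomial in $D$ and $\log(1/\eta)$.

We will show that, for independent uniform signs, (a) holds and $E$ is quiet with probability $1-O(1/D)$. Some fixed choice of signs then does at least as well. Since $\theta\le\eta^2$, Lemma 2 gives the theorem.

**Setup.** Condition on a skeleton run satisfying Lemma 1, and on which visits are trials. Both are independent of the signs. With probability $1-1/D$, the first visit is not a trial and so returns zero. There are at most $N$ trials. If there are fewer, append fictitious ones with $q=\epsilon^D$.

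Trial $n$ returns $Y_n/(2q_n)$, where
$$Y_n=\bar a_n\xi_n-\bar g+\mu$$
and $\bar a_n\in[-1,1]$ is the mean guess under the current strategy. This mean is determined by the earlier trials and the pair just drawn. Each iteration contains at most one trial, so Lemma 1(b) and (S1) give $q_n=\epsilon^D$ for all $n>T_0$.

**Early trials.** With probability at least $1-1/D$, no pair repeats in the first $n_0$ trials. Then $\bar a_n=0$ and $Y_n<0$ for all $n\le\min\{n_0,N\}$. It remains to show that, with high probability,
$$\sum_{T_0<i\le n}Y_i\le0\qquad\text{for all }n_0<n\le N.\tag{3}$$

**Negative drift.** Fix $n\le N$. Let $S_{jc}$ be the sum of the coins drawn for pair $(j,c)$ before trial $n$. By Bayes' rule, the conditional mean of $x_{jc}$ given those trials is
$$\hat x_{jc}=\tanh(S_{jc}\operatorname{artanh}g_j),\qquad\text{so}\qquad|\hat x_{jc}|\le2g_j|S_{jc}|.$$
Whatever strategy is used,
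$$\mathbb E[Y_n\mid\text{earlier trials}]\le\mu-\frac1{JC}\sum_{j,c}g_j\big(1-|\hat x_{jc}|\big).\tag{4}$$

By (2), there is an index $j=j(n)\le J$ with
$$\frac1{16\Lambda\omega_n}<g_j\le\frac1{8\Lambda\omega_n}.$$
Given the signs, $S_{jc}$ is a sum of independent terms in $[-1,1]$. Its variance is at most $\omega_n^2$, and its mean has absolute value at most $g_j\omega_n^2\le\omega_n$. Bernstein's inequality gives $|S_{jc}|\le2\Lambda\omega_n$ except with probability $2e^{-\Lambda/4}$.

A union bound over $n$ and $c$ costs $2NCe^{-\Lambda/4}=e^{-\Omega(D)}$. Outside this event, $|\hat x_{j(n),c}|\le1/2$ before trial $n$, for all $n$ and $c$. Keeping only the terms with $j=j(n)$ in (4) and using (2), we get
$$\mathbb E[Y_n\mid\text{earlier trials}]\le\mu-\frac1{32\Lambda^2\omega_n}\le-\frac1{64\Lambda^2\omega_n}.$$

**Concentration.** Let $n_0<n\le N$. The sum in (3) has at least $n/2$ terms, and $\omega_i$ is nondecreasing. So the conditional means of these terms total at most $-n/(128\Lambda^2\omega_n)$.

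Each $Y_i$ lies in a fixed interval of length $2$. By the Azuma–Hoeffding inequality, the sum exceeds the total of its conditional means by $n/(128\Lambda^2\omega_n)$ with probability at most
$$\exp\Big(-\frac{n}{2^{15}\Lambda^4\omega_n^2}\Big)=\exp\Big(-\frac{\min\{n,C\}}{2^{15}\Lambda^4}\Big)\le e^{-\Lambda}.$$
A union bound over $n\le N$ establishes (3) except with probability $e^{-\Omega(D)}$. Hence $E$ is quiet with the required probability. ∎

## D Proof of Theorem 5

Fix a walk for player $i$ and condition on the past. Draw an action in advance at every chance and opponent history. Two histories of player $i$ consistent with these draws are either nested or diverge at a move of player $i$. In both cases, their action sequences for player $i$ differ. So each $B\in\mathcal B_i$ contains at most one consistent history.

Suppose $I$ contains a consistent history, and set $\tilde v(a)=0$ if the walk does not visit $I$. Given the draws, $\tilde v(a)$ is a fixed convex combination of terms
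$$u_i(z)\,\mathbf 1\{z\text{ is sampled}\}/q(z),$$
where $q(z)\ge\delta$ is the probability of sampling $z$. By Jensen's inequality, $\tilde v(a)$ and $\tilde v$ have second moments at most $1/\delta$. The increment $\tilde r_t(I,a)=\tilde v(a)-\tilde v$ therefore has second moment at most $4/\delta$. It is zero if $I$ contains no consistent history.

Writing $V(I)=\sum_{t\le T}\sum_a\mathbb E\,\tilde r_t(I,a)^2$, we obtain
$$\sum_{I\in B}V(I)\le4|A_i|T/\delta\qquad\text{for every }B\in\mathcal B_i.$$

Under regret matching, each increment vector is orthogonal to the preceding vector $r(I,\cdot)^+$. Since $((x+y)^+)^2\le(x^++y)^2$, after $T$ walks we have
$$\mathbb E\sum_a\big(r(I,a)^+\big)^2\le V(I).$$
The difference $r(I,a)-R_i^T(I,a)$ is a sum of martingale differences, so also
$$\mathbb E\sum_a\big(r(I,a)-R_i^T(I,a)\big)^2\le V(I).$$
Thus $\max_aR_i^T(I,a)^+$ has $L^2$ norm at most $2\sqrt{V(I)}$. Theorem 1, Minkowski's inequality, and the Cauchy–Schwarz inequality within each $B$ give
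$$\big\|(R_i^T)^+\big\|_{L^2}\le2\sum_{B\in\mathcal B_i}\sqrt{|B|}\sqrt{4|A_i|T/\delta}=4M_i\sqrt{|A_i|T/\delta}.$$
Markov's inequality applied to $((R_i^T)^+)^2$ completes the proof. ∎
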